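# DMM: Optimal Noise for the Differentially Private Monomial Semi-ring

Claude

*Autonomous unpublished manuscript*

## Abstract

The data search platform Saibot has each provider publish, once, noisy sums of all monomials of order at most $k$. The sums form a semi-ring, so they can be reused across joins and unions. Saibot's mechanism adds noise with standard deviation of order $\sqrt k$ to every monomial, and no reallocation of its budget across monomials improves this rate.

We determine how much noise is necessary. The Dyadic Monomial Mechanism (`DMM`) is unbiased and has standard deviation $\frac2\pi\ln\ln k+O(1)$ times the Gaussian noise multiplier, for any number of features and join keys. The rate is optimal among all private mechanisms, and under concentrated privacy so is the constant $2/\pi$ as the budget tends to zero. Generalized linear models instead query the directional moments $\langle\theta,x\rangle^i$. For these, with $m\ge2$ features, the optimal variance has order $\sqrt m\ln(1+k/\sqrt m)$, and we find its leading constant for each fixed $m$.

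## 1 Introduction

A private data search platform must evaluate many models on many combinations of datasets without spending more privacy budget. Huang et al. [1] achieve this with the Factorized Privacy Mechanism (`FPM`). Each provider bounds the $\ell_2$ norm of its tuples, sums their monomials for each join key, and adds Gaussian noise. Order $k=2$ supports linear regression, and higher orders approximate generalized linear models (GLMs) [2, 3].

The provider must choose $k$ before seeing any request, and a generous choice is expensive. The variance of every monomial, even one of order one, grows linearly in $k$. Huang et al. save constant factors by using the parity of the order, and they propose a variant that divides the budget across orders.

Must the orders compete for the budget at all? We show that they must, but only slightly. Three facts explain why:

- On the unit ball, the monomials involving two or more features have bounded total sensitivity, over all orders together.
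- The powers of a single feature vary on only $\log k$ scales.
- Those scales behave like a counter over $\log k$ time steps, which costs $\log\log k$.

Our contributions are the following:

- We design `DMM` and show that its cost is within an additive constant of the best factorization mechanism, for every order, feature count and key domain (Theorems 1 and 2).
- We extend the lower bounds to arbitrary mechanisms, including biased ones. For monomials, $O(\log k/\epsilon)$ tuples suffice (Theorem 3).
- We determine the optimal noise for directional moments, uniformly in $m$ and $k$. For this workload, a variance linear in $k$ is optimal exactly when $k=O(\sqrt m)$ (Theorem 4).
- For fixed $m\ge2$, we show that the best factorization has variance $(\kappa_m+o(1))\ln k$, with $\kappa_m$ explicit (Theorem 5).

**Note:** Proofs omitted or sketched in the body are given in full in the appendices.

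## 2 Private Release of Monomials

This section defines the workloads, reviews the privacy tools, and states the problem.

### 2.1 Non-Private Monomials

**Data Model.** A relation $R$ is a multiset of $n$ tuples $z=(a,x)$. The join key $a$ lies in a public domain of size $d$, and $d=1$ is the union-only case. The features $x\in\mathbb R^m$ satisfy $\|x\|\le1$ in the Euclidean norm. For a general bound $B$, errors of order-$i$ statistics are read in units of $B^i$.

**Workloads.** A query $q$ is a function of a tuple, and $q(R)=\sum_{z\in R}q(z)$. For every key $a_0$, we consider:

- the *monomial workload* $\mathsf{Mon}$, with queries $\mathbf 1[a=a_0]\,x^\alpha$ for $\alpha\in\mathbb N^m$ and $0\le|\alpha|\le k$;
- the *directional workload* $\mathsf{Dir}$, with queries $\mathbf 1[a=a_0]\,\langle\theta,x\rangle^i$ for $\|\theta\|=1$ and $0\le i\le k$.

The answers to $\mathsf{Mon}$ are the aggregated monomial semi-ring of [1], in its dictionary representation.

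### 2.2 Differential Privacy Primer

**Privacy.** As in [1], $n$ is public and neighbouring relations differ by replacing one tuple. We use $(\epsilon,\delta)$-DP and $\rho$-zCDP [4]. The latter bounds the Rényi divergence of each order $\lambda>1$ between neighbouring outputs by $\lambda\rho$.

Suppose a vector has $\ell_2$ sensitivity $\Delta$ and we add $\mathcal N(0,\sigma^2\Delta^2)$ noise to each coordinate. The *noise multiplier* $\sigma=\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP for $\epsilon,\delta\in(0,1)$. The multiplier $\sigma=1/\sqrt{2\rho}$ gives $\rho$-zCDP.

**Factorization Mechanisms** [5, 6]. A *factorization* of a workload $W$ consists of an encoder $\phi$, decoder vectors $\psi_q$, and offsets $o_q$, such that $q(z)=o_q+\langle\psi_q,\phi(z)\rangle$. Its *cost* is
$$\sup_{z,z'}\|\phi(z)-\phi(z')\|\cdot\sup_{q\in W}\|\psi_q\|.$$
Let $\gamma(W)$ be the infimum of the costs. Privatizing $\sum_{z\in R}\phi(z)$ and then decoding gives unbiased answers with standard deviation at most $\sigma$ times the cost.

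We use two elementary rules.

- **Keys.** Given a key-free encoder $\phi(x)$ with zero offsets, place it in a separate block for each key. The sensitivity is then at most $\max\{\operatorname{diam}\phi,\ \sqrt2\sup\|\phi\|\}$.
- **Sums.** If every query of $W$ is a query of $W'$ plus a query of $W''$, then $\gamma(W)\le\gamma(W')+\gamma(W'')$. To see this, rescale each factorization so that the two factors of its cost are equal, and concatenate.

### 2.3 The Optimal Noise Problem

**Problem 1.** For $W\in\{\mathsf{Mon},\mathsf{Dir}\}$, find the private mechanism $M$ that minimizes
$$\operatorname{err}(M,W)=\sup_R\ \sup_{q\in W}\ \big(\mathbb E\,(M_q(R)-q(R))^2\big)^{1/2}.$$

`FPM` uses the monomials themselves as the encoder, at cost $\Theta(\sqrt k)$. Allocating noise unevenly amounts to the encoder $(w_\alpha x^\alpha)_\alpha$, with decoders of norm $1/w_\alpha$. Every such allocation costs at least $\sqrt k$, because replacing $x=0$ by $x=(1,0,\dots,0)$ changes $k$ monomials by one. A better rate needs a different encoder.

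## 3 Dyadic Monomial Mechanism

We recall a factorization of prefix sums, build the encoder, and then compare the resulting mechanism with all others.

### 3.1 Prefix Sum Primer

Let $T=\lfloor\log_2k\rfloor+1$ and $b_r=4^{-r}\binom{2r}r$. Let $C$ be the upper triangular matrix with $C_{tu}=b_{u-t}$ for $0\le t\le u<T$.

Since $\sum_r b_r\xi^r=(1-\xi)^{-1/2}$, the matrix $C^2$ has ones on and above its diagonal. This is the square-root factorization used for continual counting [7, 8]. Since $b_r^2\le1/(\pi r)$, every row and column of $C$ has squared norm at most
$$G=\sum_{r<T}b_r^2\le1+\frac{1+\ln T}\pi .$$
Set $S=G+\frac12$.

### 3.2 Encoding the Monomials

**Pure Powers.** For $y\in[0,1]$, let $w_t(y)=y^{2^t}-y^{2^{t+1}}$ for $t<T-1$, and let $w_{T-1}(y)=y^{2^{T-1}}$. Define
$$g(y)=Cw(y),\qquad e_i(y)=\sqrt{3i/2}\;y^i(1-y)\quad(2\le i<k),\qquad \Phi(y)=(g(y),e(y)).$$
The block $g$ carries the orders $1,2,4,\dots$, and the block $e$ fills in the orders between them.

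**Lemma 1.** *The vector $\Phi(y)$ is nonnegative and $\|\Phi(y)\|^2\le Sy^2$. For $1\le j\le k$, the power $y^j$ is a fixed linear functional of $\Phi(y)$ with squared norm at most $S$.*

*Proof.* The $w_t$ are nonnegative and sum to $y$, so $\|g(y)\|\le y\sqrt G$. Summing the series for $e$ gives
$$\|e(y)\|^2\le\frac32\cdot\frac{y^4(2-y^2)}{(1+y)^2}\le\frac{y^2}2,$$
where we used $(1+y)^2\ge4y$ and $y(2-y^2)\le\frac43$.

For $2^t\le j<2^{t+1}$, telescoping gives
$$y^j=(Cg(y))_t-\sum_{i=2^t}^{j-1}\sqrt{\tfrac2{3i}}\;e_i(y).\tag{1}$$
Since $\frac1i\le\ln\frac{i+1/2}{i-1/2}$, we have $\sum_{i=2^t}^{2^{t+1}-2}\frac1i\le\ln2$. The functional therefore has squared norm at most $G+\frac23\ln2\le S$. ∎

**Mixed Monomials.** Call $\alpha$ *mixed* if at least two of its entries are nonzero.

**Lemma 2.** *If $\|x\|\le1$, then $\sum_{\alpha\text{ mixed}}(x^\alpha)^2\le1$, where the sum runs over all orders.*

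*Proof.* Draw an infinite word with independent letters. Letter $f\in\{1,\dots,m\}$ has probability $x_f^2$, and a blank takes the remaining probability.

For mixed $\alpha$, write $\alpha_f$ copies of each letter $f$ in nondecreasing order, and then move the first letter to the end. The first strict descent of this word occurs at its last letter. These words are distinct, and none is a prefix of another. So the events that the random word begins with them are disjoint. Their probabilities are $(x^\alpha)^2$. ∎

### 3.3 `DMM` Mechanism

Let $x_f^\pm=\max\{\pm x_f,0\}$. The encoder $\phi(x)$ concatenates two parts:

- the vectors $\Phi(x_f^+)$ and $\Phi(x_f^-)$, for every feature $f$;
- the constant $1$ and all mixed monomials of order at most $k$, each divided by $\sqrt{2S}$.

> **Algorithm 1: `DMM`**
>
> **Inputs:** relation $R$, order $k$, noise multiplier $\sigma$.
> **Output:** privatized monomials for each key.
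>
> 1. Set $\Delta^2=2S+2/S$.
> 2. For each key in the domain, sum $\phi(x)$ over its tuples. Add independent $\mathcal N(0,\sigma^2\Delta^2)$ noise to each coordinate.
> 3. Decode pure powers using (1) and $x_f^j=(x_f^+)^j+(-1)^j(x_f^-)^j$.
> 4. Decode counts and mixed monomials by multiplying by $\sqrt{2S}$.

**Theorem 1.** *With the multipliers of Section 2.2, `DMM` is $(\epsilon,\delta)$-DP or $\rho$-zCDP, respectively. Every monomial estimate is unbiased and has variance at most $4(S^2+1)\sigma^2$.*

*Proof.* By Lemma 1, the first part of $\phi(x)$ has squared norm at most $S\sum_fx_f^2\le S$. It is nonnegative, so its squared diameter is at most $2S$.

By Lemma 2, the second part has squared norm at most $1/S$. Its squared diameter is at most $4/(2S)$, because the constant coordinate cancels.

By the rule for keys, the squared sensitivity is at most $2S+2/S$. Every decoder has squared norm at most $2S$. The product of these two bounds is $4(S^2+1)$. ∎

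**Unions and Joins.** The output has the same format as that of `FPM`, with noise independent across keys. The platform can therefore use its semi-ring operators unchanged.

For example, let $s_1(a)$ and $s_2(a)$ be per-key monomials of two relations, each released with variance at most $V$. The join estimate $\sum_a\tilde s_1(a)\tilde s_2(a)$ is unbiased, with variance at most
$$V\sum_a\big(s_1(a)^2+s_2(a)^2\big)+dV^2.$$
`DMM` lowers $V/\sigma^2$ from $\Theta(k)$ to $O((\log\log k)^2)$.

### 3.4 Comparison with Other Mechanisms

**Factorizations.** No encoder improves on `DMM` by more than an additive constant.

**Theorem 2.** *For all $k,m,d\ge1$,*
$$\frac2\pi\ln T-5\ \le\ \gamma(\mathsf{Mon})\ \le\ 2\sqrt{S^2+1}\ \le\ \frac2\pi\ln T+5.$$
*In particular, $\gamma(\mathsf{Mon})=\frac2\pi\ln\ln k+O(1)$, uniformly in $m$ and $d$.*

*Proof Sketch.* Evaluate the orders $2^t$ at the points $\exp(-2^{-u})$. The result is close to a triangular all-ones matrix of size about $T$, which contributes $\frac1\pi\ln T$. The two parities contribute a factor $\sqrt2$, and replacement of tuples contributes another. The full proof is in Appendix A.

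**Arbitrary Mechanisms.** Every lower bound on $\gamma$ in this paper is proved on finitely many tuples and queries. The next theorem transfers such bounds to all mechanisms. It is a finite-$n$ version of known reductions [6, 9, 10] and is proved in Appendix B.

**Theorem 3.** *Let $\gamma_0$ be the optimal cost of $W$ restricted to $N+1$ tuples and finitely many queries. Put $\eta=2N/n$.*

1. *If $M$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta,\eta\le\epsilon/8$, then $\operatorname{err}(M,W)\ge\gamma_0/(8\epsilon)$.*
2. *If $M$ is $\rho$-zCDP and $\eta<1$, then*
$$\operatorname{err}(M,W)\ge\frac{(1-\eta)\,\gamma_0}{\sqrt{e^{2\rho}-1}+\sqrt{2\eta}}.$$

**Remark.** The proof of Theorem 2 uses at most $2\log_2k$ tuples. So error $\Omega(\epsilon^{-1}\log\log k)$ is unavoidable once $n\ge32\log_2k/\epsilon$. Under zCDP, the minimax error for $\mathsf{Mon}$ is
$$\Big(\frac2\pi+o(1)\Big)\frac{\ln\ln k}{\sqrt{2\rho}}\qquad\text{as }k\to\infty,\quad\rho\to0,\quad\frac{n\rho}{\log k}\to\infty.$$

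**Other Normalizations.** The absence of $m$ from Theorem 2 depends on Saibot's $\ell_2$ bound. Bounding each feature separately gives a different answer, also proved in Appendix A.

**Proposition 1.** *If $x$ ranges over $[-1,1]^m$ with $m$ fixed, then as $k\to\infty$,*
$$\gamma(\mathsf{Mon})=(\sqrt2+o(1))\Big(\frac{\sqrt2}\pi\ln\ln k\Big)^m.$$

## 4 A Closer Look at Generalized Linear Models

A polynomial surrogate for a GLM loss, such as the logistic loss with the label folded into $x$, has the form $\sum_{i\le k}v_i\langle\theta,x\rangle^i$ [2]. Such a loss combines many monomials, so accurate monomials need not give an accurate loss.

The workload $\mathsf{Dir}$ captures this use. By the triangle inequality, error $E$ on $\mathsf{Dir}$ gives error at most $E\sum_i|v_i|\,\|\theta\|^i$ on any fixed surrogate.

### 4.1 Optimal Noise for Directional Moments

For $m=1$, the two workloads agree up to signs, so $\gamma^2=\Theta((\log\log k)^2)$. A second feature changes the rate.

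**Theorem 4.** *For all $m\ge2$ and $k,d\ge1$, with universal implied constants,*
$$\gamma(\mathsf{Dir})^2=\Theta\Big(\sqrt m\,\ln\big(1+k/\sqrt m\big)\Big).$$

*Proof Sketch.* Expand $\langle\theta,x\rangle^i$ in spherical harmonics. The coefficients form a probability distribution over harmonic degrees, and a sample from it reveals $i$ up to relative error about $1/\sqrt m$. Orders closer together than this can share their noise, and orders farther apart cannot. The stated bound counts the distinguishable orders. The mechanism and the full proof are in Appendix C.

Privatizing the tensors $x^{\otimes i}$ directly, in the vector representation of [1], has squared cost $\Theta(k)$. This is optimal up to a constant exactly when $k=O(\sqrt m)$.

### 4.2 Optimization: The Leading Constant

The best allocation is across harmonic degrees. For fixed $m$, degree $\ell$ should receive a share of the squared sensitivity proportional to $1/\ell$, up to degree about $\sqrt k$.

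**Theorem 5.** *For fixed $m\ge2$ and any $d$, as $k\to\infty$,*
$$\gamma(\mathsf{Dir})^2=(\kappa_m+o(1))\ln k,\qquad \kappa_m=\frac{2\,\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}.$$

For example, $\kappa_2=2/\pi$ and $\kappa_3=1$. The proof is in Appendix D. Theorem 3 extends the lower bounds of Theorems 4 and 5 to all mechanisms, with $N\le\binom{m+2k}m$.

## 5 Evaluation

The table compares per-monomial variances, in units of $\sigma^2$, for unions with $m\ge2$. Its entries are computed from the sensitivity formula of [1] and from Theorem 1. We ran no experiments.

| Order $k$ | 8 | 16 | 100 | 1000 |
|---|---|---|---|---|
| `FPM` | 24 | 48 | 300 | 3000 |
| `DMM` (upper bound) | 19.9 | 21.1 | 23.0 | 25.1 |

**Scope.** The bound of Theorem 1 improves on `FPM` for all $k\ge7$, and it gives no gain for linear regression. Our guarantees concern the error of each fixed query, and we do not analyze the accuracy of a trained model. Under $(\epsilon,\delta)$-DP, our upper and lower bounds differ by a factor $O(\sqrt{\ln(1/\delta)})$, which does not depend on $k$, $m$ or $d$.

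## 6 Related Works

**Private Moments.** Polynomial sufficient statistics for GLMs come from [2], were privatized in [3], and were made composable over joins in [1]. Results on private covariance and moment tensors [11, 12] treat the order as a constant. Musco et al. [13] privatize many Chebyshev moments, which form a different workload. We know of no earlier tight bound in $k$ for either of our workloads.

**Factorization Mechanisms.** The framework is due to Li et al. [5]. Averaging a mechanism to make its noise data-independent appears in [6, 9], and deriving a covariance bound from $\chi^2$ divergence appears in [10]. Lebeda et al. [14] find optimal factorizations for marginals by weighting Fourier characters. Section 4 follows the same principle on the sphere. Its first allocation uses Shtarkov's idea of taking the pointwise maximum of a family of distributions [15].

**Continual Counting.** The constant $1/\pi$ for prefix sums is known [7, 8, 16], and testing a triangular matrix against the Hilbert matrix is classical [17]. Since $y^j$ is monotone in $j$, these results directly give cost $O(\log k)$ for one feature. Lemma 1 shortens the counter from $k$ steps to about $\log_2k$ without introducing bias. A similar double logarithm appears in operator estimates for the absolute value function [18].

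## 7 Conclusions

Releasing the monomial semi-ring up to order $k$ requires noise of order $\log\log k$, whatever the number of features and keys. `DMM` attains this rate with the optimal leading constant and preserves Saibot's join and union operators. With two or more features, directional moments require variance of order $\sqrt m\ln(1+k/\sqrt m)$.

## A Lower Bound for Monomials

All lower bounds use a single key. We write $\|\cdot\|_*$ for the sum of singular values.

**Lemma 3.** *Let $\mu$ and $\nu$ be finitely supported distributions on tuples and queries. Set*
$$K_{qz}=\sqrt{\nu(q)\mu(z)}\,q(z),\qquad K^\circ_{qz}=\sqrt{\nu(q)\mu(z)}\,\big(q(z)-\mathbb E_\mu q\big).$$
*Every factorization on these supports costs at least $\sqrt2\|K^\circ\|_*$. If all queries satisfy $|q|\le1$, then $\|K^\circ\|_*\ge\|K\|_*-1$.*

*Proof.* $K^\circ$ is the product of the matrix with rows $\sqrt{\nu(q)}\,\psi_q$ and the matrix with columns $\sqrt{\mu(z)}\,(\phi(z)-\mathbb E\phi)$. So $\|K^\circ\|_*$ is at most the product of their Frobenius norms.

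The first norm is at most $\sup\|\psi_q\|$. The square of the second is $\frac12\mathbb E\|\phi(z)-\phi(z')\|^2\le\frac12(\operatorname{diam}\phi)^2$, for independent $z,z'\sim\mu$. Finally, $K-K^\circ$ has rank at most one and norm at most one. ∎

**Proof of Theorem 2.** The middle inequality is the cost computed in Theorem 1. The last follows from $2\sqrt{S^2+1}\le2S+1/S$, the bound on $G$, and $S\ge\frac32$.

The first inequality is trivial for $T\le2$, so let $L=T-2\ge1$. Let $y_u=\exp(-2^{-u})$. Take $\mu$ uniform on the points $(\pm y_u,0,\dots,0)$ and $\nu$ uniform on the queries $x_1^{2^t}$ and $x_1^{2^t+1}$, for $1\le t,u\le L$. All these orders are at most $k$. Then
$$K=\frac1{2L}\begin{pmatrix}E&E\\O&-O\end{pmatrix},\qquad E_{tu}=\exp(-2^{t-u}),\qquad O_{tu}=y_uE_{tu}.$$
An orthogonal change of columns gives $\|K\|_*=(\|E\|_*+\|O\|_*)/(\sqrt2L)$. Column $u$ of $E-O$ has norm at most $2^{-u}\sqrt L$, so $\|O\|_*\ge\|E\|_*-L$.

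By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(u-t)$ has operator norm at most $\pi$. Pair it with $E$, and use $\exp(-2^{-r})-\exp(-2^r)\ge1-2^{1-r}$:
$$\|E\|_*\ge\frac1\pi\sum_{r=1}^{L}\frac{L-r}r\,(1-2^{1-r})\ge\frac L\pi(\ln L-1-2\ln2).$$
Therefore
$$\|K\|_*\ge\frac{\sqrt2}\pi(\ln L-2.4)-\frac1{\sqrt2}.\tag{2}$$
Lemma 3 gives $\gamma\ge\frac2\pi\ln L-4$. Since $L\ge T/3$, the claim follows. ∎

**Proof of Proposition 1.** Use the encoder $\bigotimes_{f=1}^m(1,\Phi(x_f^+),\Phi(x_f^-))$. It is nonnegative and has squared norm at most $(S+1)^m$, so its squared sensitivity is at most $2(S+1)^m$. The product decoders have squared norm at most $(2S)^m$. This gives the upper bound.

For the lower bound, take $m$-fold products of the distributions above, built for order $\lfloor k/m\rfloor$. The resulting matrix is $K^{\otimes m}$, and $\|K^{\otimes m}\|_*=\|K\|_*^m$. Apply (2) and Lemma 3. ∎

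## B Arbitrary Mechanisms

We prove Theorem 3, assuming the error is finite.

**Averaging.** Let the tuples be $z_0,\dots,z_N$, let $\mathbf q$ be the vector of the chosen queries, and let $H=\lfloor n/N\rfloor$. Draw $h$ uniformly from $Q=\{0,\dots,H\}^N$. Let $R_h$ contain $h_j$ copies of $z_j$ for $j\ge1$, padded to size $n$ with copies of $z_0$. Define
$$Z=M(R_h)-\mathbf q(R_h),\qquad\Sigma=\mathbb E\,ZZ^\top.$$
Every diagonal entry of $\Sigma$ is at most $\operatorname{err}(M,W)^2$.

Fix two of the tuples, $z$ and $z'$, and put $v=\mathbf q(z')-\mathbf q(z)$. Replacing $z$ by $z'$ shifts $h$ by a vector $e$ with at most two nonzero entries, each $\pm1$. The sets $A=Q\cap(Q-e)$ and $A'=A+e$ have the same probability $p\ge1-\frac2{H+1}\ge1-\eta$.

The law of $Z$ given $A$ and the law of $Z+v$ given $A'$ are the averages, over $h\in A$, of the laws of
$$M(R_h)-\mathbf q(R_h)\qquad\text{and}\qquad M(R_{h+e})-\mathbf q(R_h).$$
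The relations $R_h$ and $R_{h+e}$ are neighbours. By joint convexity, the two averages inherit any bound on total variation or $\chi^2$ divergence between neighbouring outputs.

Fix a vector $w$, and write $\zeta=\langle w,Z\rangle$, $b=\langle w,v\rangle$ and $\tau^2=\mathbb E\zeta^2=w^\top\Sigma w$.

**Case 1.** Under $(\epsilon,\delta)$-DP, neighbouring outputs are within total variation $\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta$. So $\zeta$ and $\zeta+b$ are within $\frac\epsilon2+\delta+\eta\le\frac{3\epsilon}4$.

Comparing their distribution functions shows that $\zeta$ lies in any interval $(c,c+|b|]$ with probability at most $3\epsilon/4$. Let $J=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Then $|\zeta|\ge J|b|/2$ with probability at least $\frac14$. Hence $|b|\le8\epsilon\tau$.

**Case 2.** Under $\rho$-zCDP, the $\chi^2$ divergence is at most $\xi=e^{2\rho}-1$. Cauchy–Schwarz gives
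$$\big|b+\mathbb E[\zeta\mid A']-\mathbb E[\zeta\mid A]\big|\le\tau\sqrt{\xi/p},\qquad\big|\mathbb E[\zeta\mid A']-\mathbb E[\zeta\mid A]\big|\le\tau\sqrt{2\eta}/p.$$
Hence $|b|\le\tau(\sqrt\xi+\sqrt{2\eta})/(1-\eta)$.

**The Factorization.** In both cases $\langle w,v\rangle^2\le D^2\,w^\top\Sigma w$ for all $w$, where $D$ is the coefficient of $\tau$ just obtained. So $v$ lies in the range of $\Sigma$, and $\|\Sigma^{-1/2}v\|\le D$, with the inverse taken on that range.

Set $\phi(z)=\Sigma^{-1/2}(\mathbf q(z)-\mathbf q(z_0))$ and $o_q=q(z_0)$, and let the decoders be the rows of $\Sigma^{1/2}$. This factorization shows that $\gamma_0\le D\cdot\operatorname{err}(M,W)$. ∎

## C Directional Moments

### C.1 Harmonic Coefficients

We use the following standard facts about the unit sphere $\mathbb S^s\subset\mathbb R^{s+1}$, for $s\ge1$ [19, Chapter 2]. Here $(b)_\ell$ is the rising factorial.

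- The harmonics of degree $\ell$ have dimension $N_\ell=(2\ell+s-1)(s)_{\ell-1}/\ell!$, with $N_0=1$.
- There are unit vectors $Y_\ell(\omega)\in\mathbb R^{N_\ell}$ such that the coordinates of all the $\sqrt{N_\ell}\,Y_\ell$ are orthonormal under the uniform distribution. They satisfy $\langle Y_\ell(\theta),Y_\ell(\omega)\rangle=P_\ell(\langle\theta,\omega\rangle)$.
- The polynomial $P_\ell$ satisfies $P_\ell(1)=1$ and $(1-t^2)P_\ell''-stP_\ell'+\lambda_\ell P_\ell=0$, where $\lambda_\ell=\ell(\ell+s-1)$.
- For uniform $\omega$, the variable $t=\langle\theta,\omega\rangle$ has density proportional to $(1-t^2)^{s/2-1}$. For polynomials $F$, Rodrigues' formula gives
$$\mathbb E[F(t)P_\ell(t)]=\frac{\mathbb E[F^{(\ell)}(t)(1-t^2)^\ell]}{2^\ell(s/2)_\ell}.\tag{3}$$

Write $t^i=\sum_\ell c_{i\ell}P_\ell(t)$, so that $c_{i\ell}=N_\ell\,\mathbb E[t^iP_\ell(t)]$. By (3) and a beta integral,
$$c_{i\ell}=\frac{N_\ell\;i!}{2^i\,h!\,\big(\frac{s+1}2\big)_{\ell+h}}\quad\text{if }i=\ell+2h\text{ with }h\in\mathbb N,\tag{4}$$
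and $c_{i\ell}=0$ otherwise. Setting $t=1$ shows that $(c_{i\ell})_\ell$ is a probability distribution.

**Lemma 4.** *If $i\ge1$ and $\ell$ is drawn from $(c_{i\ell})_\ell$, then $U=\lambda_\ell/(si)$ has mean $1$ and variance at most $2/s$.*

*Proof.* The differential equation gives $P_\ell'(1)=\lambda_\ell/s$ and $P_\ell''(1)=\lambda_\ell(\lambda_\ell-s)/(s(s+2))$. Differentiating the expansion of $t^i$ once and twice at $t=1$ gives $\mathbb E\lambda_\ell=si$ and $\operatorname{Var}\lambda_\ell=2si(i-1)$. ∎

**Lemma 5.** *For all $i$ and all $\ell\ge1$, we have $c_{i\ell}\le14\sqrt s/\ell$.*

*Proof.* Apply (3) to the partial sums of $-\ln(1-t)=\sum_j t^j/j$. The integrands on the right are dominated by $(\ell-1)!\,(1+|t|)^\ell$. Since $(1+t)/2$ has the $\mathrm{Beta}(s/2,s/2)$ law, passing to the limit gives
$$\sum_{j\ge1}\frac{c_{j\ell}}j=\frac{N_\ell(\ell-1)!\;\mathbb E(1+t)^\ell}{2^\ell(s/2)_\ell}=\frac{N_\ell(\ell-1)!}{(s)_\ell}=\frac{2\ell+s-1}{\ell(\ell+s-1)}\le\frac2\ell.\tag{5}$$
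For $j\ge\ell+2$ of the same parity as $\ell$, formula (4) gives
$$\frac{c_{j\ell}}{c_{j-2,\ell}}=\Big(1+\frac{sj-\lambda_\ell}{j(j-1)}\Big)^{-1}.$$
So $c_{i\ell}$ is maximized at the largest $i\ge\ell$ of that parity with $si\le\lambda_\ell$. Fix this $i$.

For $j=i+2h$ with $h\ge1$, the ratio is at least $\exp(-2hs/i^2)$. Therefore
$$c_{i+2h,\ell}\ge c_{i\ell}\exp\big(-sh(h+1)/i^2\big).$$
There are at least $i/(2\sqrt s)$ integers $h$ in $[0,i/(2\sqrt s)]$. For each of them, $c_{i+2h,\ell}\ge e^{-1/2}c_{i\ell}$ and $i+2h\le2i$. Hence (5) gives $2/\ell\ge c_{i\ell}/(4\sqrt{es})$. Since $8\sqrt e<14$, the lemma follows. ∎

### C.2 Upper Bound in Theorem 4

Take $s=m$, and lift to the sphere by setting $\hat x=(x,\sqrt{1-\|x\|^2})$ and $\hat\theta=(\theta,0)$. Let $\beta_0=1$ and $\beta_\ell=\min\{1,14\sqrt m/\ell\}$. Define
$$\phi(x)=\big(\sqrt{\beta_\ell}\,Y_\ell(\hat x)\big)_{\ell\le k},\qquad\psi_{\theta,i}=\big(c_{i\ell}\,Y_\ell(\hat\theta)/\sqrt{\beta_\ell}\big)_{\ell\le k}.$$
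Their inner product is $\langle\theta,x\rangle^i$. By Lemma 5,
$$\|\psi_{\theta,i}\|^2=\sum_\ell c_{i\ell}^2/\beta_\ell\le\sum_\ell c_{i\ell}=1.$$
The squared sensitivity is at most $4\sum_{\ell\le k}\beta_\ell$. Since $\beta_\ell\le28\sqrt m/(\ell+\sqrt m)$, this is $O(\sqrt m\ln(1+k/\sqrt m))$. ∎

This release can also be stored as a semi-ring element. In the estimate of order $i$, multiply the degree-$\ell$ term by $\|\theta\|^{i-\ell}$. The result is a homogeneous polynomial in $\theta$. Its coefficients, divided by the multinomial coefficients, are unbiased estimates of the monomials.

### C.3 Lower Bound in Theorem 4

Now take $s=m-1$. By Carathéodory's theorem, some distribution $\mu$ on at most $\binom{m+2k}m$ points of $\mathbb S^s$ agrees with the uniform distribution on all polynomials of degree at most $2k$.

In Lemma 3, draw $x$ and $\theta$ from $\mu$, and draw the order $i$ independently from a distribution $p$ on $\{1,\dots,k\}$. The centered query is $\sum_{\ell\ge1}c_{i\ell}\langle Y_\ell(\theta),Y_\ell(x)\rangle$. By orthonormality, $K^\circ$ has singular value $(\sum_ip_ic_{i\ell}^2)^{1/2}/N_\ell$ with multiplicity $N_\ell$. Thus
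$$\gamma(\mathsf{Dir})\ge\sqrt2\sum_{\ell\ge1}\Big(\sum_ip_ic_{i\ell}^2\Big)^{1/2}.\tag{6}$$

By Lemma 4 and Cantelli's inequality, $\Pr[U\le1-\frac1{2\sqrt s}]\le\frac89$. By Chebyshev's inequality, $\Pr[U\ge b]\le\frac1{18}$ for $b=1+6/\sqrt s$. Since $1/b\le1-\frac1{2\sqrt s}$, the set
$$I_i=\{\ell:\ i/b<\lambda_\ell/s<ib\}$$
has mass at least $\frac1{18}$ under $(c_{i\ell})_\ell$. It does not contain $0$.

Let $i_1=1$ and $i_{j+1}=\lceil b^2i_j\rceil$, and let $J\ge1$ be the number of terms that are at most $k$. The sets $I_{i_j}$ are disjoint. Taking $p$ uniform on these $J$ orders in (6) gives $\gamma\ge\sqrt{2J}/18$.

Put $g=b^2-1$, which lies in $[12/\sqrt s,\,48/\sqrt s]$. By induction, $i_j\le((1+g)^j-1)/g$. Since $i_{J+1}>k$,
$$2J\ge J+1\ge\frac{\ln(1+gk)}g\ge\frac{\sqrt s}{48}\ln\Big(1+\frac k{\sqrt m}\Big).$$
As $s\ge m/2$, the lower bound follows. ∎

## D Allocation Across Harmonic Degrees

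We prove Theorem 5. Here $s=m-1$, and implied constants may depend on $m$.

**Local Limit.** Write $y=\ell/\sqrt i$, and let
$$f(y)=\frac{y^{s-1}e^{-y^2/2}}{2^{s/2-1}\Gamma(s/2)}.$$
For $i=\ell+2h$, rewrite (4) as
$$c_{i\ell}=N_\ell\,\Gamma(m/2)\cdot2^{-i}\binom ih\cdot\frac{\Gamma(\ell+h+1)}{\Gamma(\ell+h+m/2)}.$$
Let $i\to\infty$ with $y$ in a compact subset of $(0,\infty)$. By Stirling's formula, uniformly in $y$,
$$N_\ell\sim\frac{2\ell^{s-1}}{\Gamma(s)},\qquad2^{-i}\binom ih\sim\sqrt{\frac2{\pi i}}\,e^{-y^2/2},\qquad\frac{\Gamma(\ell+h+1)}{\Gamma(\ell+h+m/2)}\sim(i/2)^{(1-s)/2}.$$
The duplication formula then gives
$$\sqrt i\,c_{i\ell}=2f(y)+o(1).\tag{7}$$

For all $1\le\ell\le i$, the same three quantities are $O(\ell^{s-1})$, $O(i^{-1/2}e^{-y^2/4})$ and $O(i^{(1-s)/2})$. So $c_{i\ell}=O(i^{-1/2}e^{-y^2/8})$. This bound controls the tails of the Riemann sums in $y$, whose mesh is $2/\sqrt i$. We obtain
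$$\lim_{i\to\infty}\sum_{\ell\ge1}\ell c_{i\ell}^2=2\int_0^\infty yf(y)^2\,dy=\kappa_m,\qquad\sup_i\sum_{\ell\ge1}\ell c_{i\ell}^2\,(y^{-1}+y^2)<\infty.\tag{8}$$

**Lower Bound.** In (6), take $p_i=1/(iH_k)$, where $H_k$ is the harmonic number. Fix $\Lambda>1$. By (7), as $\ell\to\infty$,
$$\ell^2\sum_{\ell^2/\Lambda^2\le i\le\Lambda^2\ell^2}\frac{c_{i\ell}^2}i\longrightarrow A_\Lambda:=4\int_{1/\Lambda}^\Lambda yf(y)^2\,dy.$$
Keeping the terms $\ell\le\sqrt k/\Lambda$ in (6) gives
$$\gamma\ge(1-o(1))\sqrt{2A_\Lambda/H_k}\cdot\tfrac12\ln k.$$
So $\liminf\gamma^2/\ln k\ge A_\Lambda/2$, which tends to $\kappa_m$ as $\Lambda\to\infty$.

**Upper Bound.** Fix $\eta>0$. By (8), there is $i_0\ge1$ such that $\sum_\ell\ell c_{i\ell}^2\le\kappa_m+\eta$ for all $i\ge i_0$. The orders below $i_0$ cost at most $2\sqrt{i_0}$, using the encoder $(x^{\otimes i})_{i<i_0}$.

For $i\ge i_0$, write $x=r\omega$ with $\|\omega\|=1$, and put $t=\langle\theta,\omega\rangle$. Split the query as
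$$\langle\theta,x\rangle^i=c_{i0}r^i+\sum_{\ell\ge1}c_{i\ell}\,(r^i-r^{\ell^2})P_\ell(t)+\sum_{\ell\ge1}c_{i\ell}\,r^{\ell^2}P_\ell(t).$$
We bound the cost of each term.

*First term.* Since $c_{i0}\le1$, the encoder $\Phi(r)$ of Lemma 1 gives cost $O(\log\log k)$.

*Second term.* Let $w_{\ell j}=\min\{\ell/\sqrt j,\ \sqrt j/\ell\}$. For $1\le\ell\le k$ and $1\le j\le k^2$, encode the block
$$\sqrt{jw_{\ell j}/\ell}\;\,r^j(1-r)\,Y_\ell(\omega).$$
We have $\sum_\ell w_{\ell j}/\ell\le3$ and $\sum_jjr^{2j}(1-r)^2\le\frac14$. So the encoder has norm at most one.

Up to sign, $r^i-r^{\ell^2}$ is the sum of $r^j(1-r)$ over $\min\{i,\ell^2\}\le j<\max\{i,\ell^2\}$. Over this range, $\sum_j1/(jw_{\ell j})$ is at most $2/y$ when $i>\ell^2$, and at most $3y$ when $i<\ell^2$. The decoder therefore has squared norm at most $3\sum_\ell\ell c_{i\ell}^2\max\{y,y^{-1}\}$. By (8), the cost is $O(1)$.

*Third term.* Let $\beta_\ell=\ell^{-1}\big(1+\ell^2/(k\ln k)\big)^{-1}$, and encode
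$$\phi(x)=\big(\sqrt{\beta_\ell}\,r^{\ell^2}Y_\ell(\omega)\big)_{1\le\ell\le k}.$$
Then $\|\phi(x)\|^2\le\sum_\ell\beta_\ell\le(\frac12+o(1))\ln k$. By (8), the decoder has squared norm
$$\sum_{\ell\ge1}\ell c_{i\ell}^2\Big(1+\frac{y^2i}{k\ln k}\Big)\le\kappa_m+\eta+O(1/\ln k).$$

It remains to bound the diameter of $\phi$. Young's inequality [20] states that $\sum_{\ell=1}^L\cos(\ell\vartheta)/\ell\ge-1$ for all $L$ and $\vartheta$. By the minimum principle, $\operatorname{Re}\sum_{\ell=1}^L\zeta^\ell/\ell\ge-1$ on the closed unit disk.

Laplace's formula [19] states that $P_\ell(t)=\mathbb E\,\zeta^\ell$, where $\zeta=t+\mathrm i\sqrt{1-t^2}\,V$ and $V$ is a coordinate of a uniform point on $\mathbb S^{s-1}$. Since $|\zeta|\le1$, it follows that $\sum_{\ell=1}^LP_\ell(t)/\ell\ge-1$.

For $x'=r'\omega'$, the weights $\ell\beta_\ell(rr')^{\ell^2}$ lie in $[0,1]$ and are nonincreasing in $\ell$. Summation by parts gives $\langle\phi(x),\phi(x')\rangle\ge-1$. So the squared sensitivity, with or without keys, is at most $(1+o(1))\ln k$.

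Combining the pieces by the rule for sums,
$$\gamma(\mathsf{Dir})\le\sqrt{(\kappa_m+\eta+o(1))\ln k}+O(\log\log k)+2\sqrt{i_0}.$$
Letting $k\to\infty$ and then $\eta\to0$ completes the proof. ∎
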